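\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bs}{B_\star}
\newcommand{\Ts}{T_\star}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\Jopt}{J^{\pi^\star}}
\newcommand{\tC}{\widetilde C}
\newcommand{\hS}{\widehat S}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Minimax Regret Bound\\ for Stochastic Shortest Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Stochastic Shortest Path (SSP) problem, where an agent who knows neither the costs nor the dynamics must get to a goal state in each of $K$ episodes.
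\citet{cohen2021} proved that regret $\tO(\sqrt{(\Bs^2+\Bs)|S||A|K})$ is achievable and minimax optimal, where $S$ and $A$ are the sets of states and actions and $\Bs$ bounds the optimal cost-to-go.
We give a short, self-contained proof of this upper bound, with the same assumptions, the same leading term and a smaller additive term.
Our algorithm plays an action whose accumulated temporal-difference error is below a fixed threshold.
The analysis consists of four short lemmas, and its only probabilistic tool is Ville's inequality.
No variance appears in the algorithm or in the proof, and there is no finite-horizon approximation.
\end{abstract}

\section{Introduction}

In the stochastic shortest path (SSP) problem an agent pays a cost for every action until she arrives at a goal state.
In the online version she faces the same unknown model for $K$ episodes, and her total cost is compared with that of the best policy that reaches the goal.
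The length of an episode is not bounded in advance.
An optimal regret bound must therefore scale with $\Bs$, the largest expected cost of the optimal policy, and not with the number of steps taken.

The first regret bound for this model, $\tO(K^{2/3})$, is due to \citet{tarbouriech2020}.
\citet{rosenberg2020} obtained $\tO(\Bs|S|\sqrt{|A|K})$, together with a lower bound of $\Omega(\Bs\sqrt{|S||A|K})$ for $\Bs\ge1$.
\citet{cohen2021} then identified the minimax rate as $\widetilde\Theta(\sqrt{(\Bs^2+\Bs)|S||A|K})$.
Their upper bound combines a reduction to finite-horizon Markov decision processes (MDPs), a finite-horizon algorithm with upper and lower value estimates, and second-moment bounds for the cost collected among well-visited state-action pairs.

We know of three other routes to the optimal rate.
\citet{tarbouriech2021} plan in a skewed empirical model with the empirical-variance bonus of \citet{zhang2021}, and bound the total variance by a recursion.
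\citet{chen2021} use a similar bonus and recursion, but they plan only one step at a time and move the finite-horizon approximation into the analysis.
\citet{xu2026} use optimistic posterior sampling and Dirichlet anti-concentration.
For $\Bs\ge1$, all three reduce the additive term to $\tO(\Bs|S|^2|A|)$.
Each of these proofs bounds the estimation error by a sum of variances of data-dependent value functions, and then needs a further argument to bound that sum.

In this work we remove both of those steps.
We start from the idea of \citet{lee2025}, developed for finite-horizon MDPs, that a bonus proportional to $1/n$ suffices when optimism is only required to hold approximately.
Their analysis still goes through Freedman's inequality and sums of variances.
Ours rests on two observations instead.

First, after the optimal cost-to-go is passed through a suitable logarithm, the exponential moment of its temporal-difference error is bounded by a \emph{linear} expression, whose mean is given by the Bellman equation.
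This yields approximate optimism, and it also bounds the regret by the sum of the suboptimality gaps of the actions played.

Second, this sum of gaps is needed only up to a constant factor.
At that precision, the data-dependent value functions can be handled by a classical fact from universal prediction: one cannot gain much by betting against Laplace's add-one estimator.
One application of this fact replaces the uniform concentration of the empirical transitions, the martingale bounds along the trajectory, and the variance estimates that both would require.

\subsection{Additional related work}

\textbf{Regret minimization in MDPs.}
Treating a fixed value function sharply and its difference from the estimate crudely goes back to \citet{azar2017}.
Bonuses of order $1/n$ were used for pure exploration by \citet{menard2021}.
Our Lemma~\ref{lem:optimism} is an SSP version of the quasi-optimism of \citet{lee2025}, who correct the optimal value by a quadratic where we use a logarithm.

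\textbf{Techniques for stochastic shortest path.}
Updating only the current state is real-time dynamic programming \citep{barto1995}, and charging these updates to the total movement of a monotone value function is due to \citet{efroni2019}.
The passage from SSP regret to a sum of gaps appears in \citet{chen2021}.
We deal with zero costs by the usual perturbation \citep{tarbouriech2020,rosenberg2020}.

\textbf{Betting and universal prediction.}
The redundancy bound for Laplace's estimator is textbook material \citep[Chapter~9]{cesa2006}.
In reinforcement learning, a related mixture argument gives confidence sets for transitions \citep{jonsson2020}, and online log-loss estimation is central to \citet{foster2021}.
Lemma~\ref{lem:comparison} is in the spirit of concentration by betting \citep{waudby2024} and of the lemma of \citet{khasminskii1959}, which turns a uniform bound on an expected total cost into an exponential moment bound.

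\section{Preliminaries and main results}

An SSP instance consists of finite sets $S$ and $A$ of states and actions, an initial state $\sinit\in S$ and a goal state $g\notin S$. We write $\hS=S\cup\{g\}$.
Playing $a$ in $s$ produces, independently of the past, a cost in $[0,1]$ from a fixed distribution with mean $c(s,a)$ and a next state from a distribution $P(\cdot\mid s,a)$ on $\hS$.
For a distribution $p$ and a function $f$ on $\hS$, let $p\cdot f=\sum_x p(x)f(x)$.

\textbf{Proper policies.}
A policy $\pi:S\to A$ is \emph{proper} if it reaches $g$ almost surely from every state, and we assume that such a policy exists.
Let $J^\pi(s)$ and $T^\pi(s)$ be the expected cost and the expected number of steps with which $\pi$ gets from $s$ to $g$.
Let $\pi^\star$ be the optimal proper policy, and let $\Bs\ge\max_s\Jopt(s)$ and $\Ts\ge\max_s T^{\pi^\star}(s)$.
Then $\Ts\ge1$. As costs are at most $1$, we take $0<\Bs\le\Ts$, as do \citet{cohen2021}.

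\textbf{Learning formulation.}
The agent knows neither the cost distributions nor $P$.
She plays $K$ episodes, each running from $\sinit$ until $g$ is reached.
We number the steps consecutively across episodes and denote their total number by $N\le\infty$.
In step $t$ the agent is in $s_t$, plays $a_t$, pays $C_t$ and moves to $s'_t$.
Thus $s_{t+1}=s'_t$ unless $s'_t=g$.
The regret is
\[
  R_K=\sum_{t=1}^{N}C_t-K\Jopt(\sinit),
\]
and $R_K=\infty$ if $N=\infty$.
Let $n_t(s,a)$ be the number of visits to $(s,a)$ before step $t$, and $n_t(s,a,x)$ the number of those that led to $x$.
For a confidence parameter $\delta\in(0,1)$ we put
\[
  L=\log\frac{4K\Ts|S||A|}{\delta}\ge1 .
\]

\textbf{Ville's inequality.}
We use one external result \citep{ville1939}: a nonnegative supermartingale that starts at $1$ stays below $e^L$ at all times, with probability at least $1-e^{-L}$.
Conditional expectations at step $t$ are taken given the history up to and including $a_t$, and all processes are frozen after step $N$.

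\subsection{Summary of our results}

We describe the algorithm in Section~\ref{sec:algorithm} and prove the following bound in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} completes all $K$ episodes and
\[
  R_K=O\Bigl(\sqrt{(\Bs^2+\Bs)|S||A|K}\,L+(\Bs+1)|S|^2|A|L^2\Bigr).
\]
\end{theorem}

\begin{remark}
The main theorem of \citet[Theorem~2.2]{cohen2021} has the same leading term, logarithm included, and the additive term $\Ts^5\Bs^{-2}|S|^2|A|L^6$.
Since $\Bs+1\le2\Ts\le2\Ts^5\Bs^{-2}$, Theorem~\ref{thm:main} implies their bound for every $K$.
It uses the same prior knowledge, and it likewise allows $\Bs<1$, unknown random costs and zero-cost cycles.
\end{remark}

\begin{remark}
Changing the algorithm is part of the simplification: we prove the regret bound, and make no claim about their reduction or their finite-horizon algorithm.
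The matching lower bounds \citep{rosenberg2020,cohen2021} are separate results that we do not revisit.
\end{remark}

\section{An algorithm with a single threshold}\label{sec:algorithm}

To make every cycle costly, the algorithm works with the costs $\tC_t=\max\{C_t,\epsilon\}$.
Its parameters are
\begin{equation}\label{eq:parameters}
  \epsilon=\frac1{K\Ts},\qquad B=\Bs+\frac1K,\qquad b=B+1,\qquad
  \beta=\max\Biggl\{2bL,\ \sqrt{\frac{bBK}{|S||A|}}\Biggr\}.
\end{equation}
For a function $f:\hS\to\mathbb R$, define its \emph{accumulated temporal-difference error} at $(s,a)$ by
\[
  Z_t(s,a;f)=\sum_{i<t:\ (s_i,a_i)=(s,a)}\bigl(\tC_i+f(s'_i)-f(s)\bigr).
\]
A large value of $Z_t(s,a;f)$ is evidence that action $a$ costs more than $f(s)$ predicts.
The agent keeps one function $V$, initially zero, and plays an action whose error is at most $\beta$.
If the current state has no such action, she raises its value until it has one.

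\begin{algorithm}[ht]
\caption{\textsc{Thresholded temporal differences}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} $S,A,\sinit,g,\delta,K,\Bs,\Ts$.
\STATE \textbf{initialize} $V(x)\gets0$ for all $x\in\hS$, and set $\epsilon,\beta$ by \eqref{eq:parameters}.
\FOR{$t=1,2,\dots$ until $K$ episodes are completed}
  \STATE raise $V(s_t)$ by the least nonnegative amount for which $\min_a Z_t(s_t,a;V)\le\beta$\\ (if there is no such amount, the raise \emph{fails} and $V$ is unchanged).
  \STATE set $V_t\gets V$, play $a_t\in\argmin_a Z_t(s_t,a;V_t)$, and observe $C_t$ and $s'_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $n=n_t(s,a)\ge1$, the condition $Z_t(s,a;V)\le\beta$ says that $V(s)$ is at least the empirical Bellman backup of $V$ at $(s,a)$ minus a bonus of $\beta/n$.
Note that $0=V_0\le V_1\le V_2\le\cdots$ and that $V_t(g)=0$ for all $t$.

\begin{remark}[Computational complexity]
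Each $Z_t(s,a;V)$ can be computed from the counts and the total observed cost in $O(|S|)$ operations, and raising $V(s)$ by $y$ lowers it by $y\,(n_t(s,a)-n_t(s,a,s))$.
A step therefore takes $O(|S||A|)$ operations.
The proof of Theorem~\ref{thm:main} bounds the number of steps by a polynomial. That bound is quadratic in $K$, whereas the one of \citet{cohen2021} is nearly linear.
\end{remark}

\subsection{Removing the knowledge of \texorpdfstring{$\Bs$}{B*}}

If $\Bs$ is not given, the agent can guess $B$ and restart with a doubled guess whenever $V$ exceeds it.
In Appendix~\ref{app:unknown} we show that the same analysis applies and that the additive term grows by at most a logarithmic factor.
This extension plays no role in the proof of Theorem~\ref{thm:main}.

\section{Regret analysis}\label{sec:analysis}

This section states four lemmas and derives Theorem~\ref{thm:main} from them. The lemmas are proved in Appendix~\ref{app:proofs}.

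Let $\tilde c(s,a)\le c(s,a)+\epsilon$ be the mean of the perturbed cost, and consider value iteration with costs $\tilde c$, started from zero.
The iterates increase. The $h$-th iterate is at most the expected perturbed cost of the first $h$ steps of $\pi^\star$, and hence at most $\Jopt+\epsilon\Ts$.
So the iterates converge to a solution $J$ of the Bellman equation with $J(g)=0$ and
\begin{equation}\label{eq:J}
  0\le J\le\Jopt+1/K\le B .
\end{equation}
Define the \emph{gaps}
\[
  \Delta(s,a)=\tilde c(s,a)+P(\cdot\mid s,a)\cdot J-J(s),\qquad \Delta_t=\Delta(s_t,a_t).
\]
They lie in $[0,b]$, and every state has an action with zero gap.
Finally, put $\eta=L/\beta$, so that $\eta b\le1/2$.

The error $Z_t(s,a;J)$ has drift $\Delta(s,a)$ per visit, and its fluctuations grow with the number of visits.
The first lemma shows that bending $J$ slightly, in either direction, gives a one-sided bound whose slack $\beta$ does not grow.

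\begin{lemma}\label{lem:comparison}
There are deterministic functions $W^-,W^+$ on $\hS$ with
\begin{equation}\label{eq:sandwich}
  (1-\eta b)J\le W^-\le J\le W^+\le(1+2\eta b)J
\end{equation}
such that, with probability at least $1-\delta/2$, for all $t$ and all $(s,a)$,
\[
  Z_t(s,a;W^+)\le2\,n_t(s,a)\Delta(s,a)+\beta
  \qquad\text{and}\qquad
  Z_t(s,a;W^-)\ge\tfrac12\,n_t(s,a)\Delta(s,a)-\beta .
\]
\end{lemma}

In particular, $W^+$ passes the algorithm's test in every state, so the algorithm never has to go above it.

\begin{lemma}\label{lem:optimism}
On the event of Lemma~\ref{lem:comparison} no raise fails, and in every step $V_t\le W^+$ and $Z_t(s_t,a_t;V_t)\le\beta$.
\end{lemma}

Next we relate past transitions to future ones.
For the analysis only, let
\[
  \bar P_t(x)=\frac{n_t(s_t,a_t,x)+1}{n_t(s_t,a_t)+|S|+1},\qquad x\in\hS,
\]
be Laplace's estimate of the distribution of $s'_t$.
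For a positive function $G$, the ratio $G(s'_t)/(\bar P_t\cdot G)$ is the return of a bet that would be fair if $\bar P_t$ were correct.
The next lemma bounds the compounded return of such bets, however they depend on the past.

\begin{lemma}\label{lem:laplace}
Let $G_t:\hS\to(0,\infty)$ be determined by the history up to $a_t$.
With probability at least $1-\delta/2$, for all finite $\tau\le N$,
\[
  \sum_{t=1}^{\tau}\log\frac{G_t(s'_t)}{\bar P_t\cdot G_t}\le|S|^2|A|\log(\tau+1)+L .
\]
\end{lemma}

We apply it to
\begin{equation}\label{eq:G}
  G_t=2B+V_t-W^-,
\end{equation}
which is always at least $B$.
The \emph{good event} is the intersection of the events of Lemmas~\ref{lem:comparison} and~\ref{lem:laplace}, and it has probability at least $1-\delta$.

At the pair being played, the error of $V_t$ is at most $\beta$, while the error of $W^-$ grows with the gap.
Hence $\bar P_t$ predicts that $G_t$ will drop by about $\Delta_t/2$ or more in step $t$.
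But $G_t$ can hardly drop over a whole episode, because it starts below $2B+W^+-W^-$ and ends at $2B$.
Large gaps would therefore make the bets more profitable than Lemma~\ref{lem:laplace} allows. This gives the last lemma.

\begin{lemma}\label{lem:gaps}
On the good event, for all finite $\tau\le N$ and with $\Lambda_\tau=L+\log(\tau+1)$,
\[
  \sum_{t=1}^{\tau}\Delta_t\le12\,\eta bBK+\bigl(16\beta+88\,b|S|\bigr)|S||A|\Lambda_\tau .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the good event and fix a finite $\tau$ with $1\le\tau\le N$.
By the definition of $Z$,
\[
  \sum_{t=1}^{\tau}\tC_t=\sum_{s,a}Z_{\tau+1}(s,a;W^+)+\sum_{t=1}^{\tau}\bigl(W^+(s_t)-W^+(s'_t)\bigr).
\]
The first sum on the right is at most $2\sum_{t\le\tau}\Delta_t+\beta|S||A|$ by Lemma~\ref{lem:comparison}.
The second telescopes within each episode. Since $W^+\ge0$, it is at most $KW^+(\sinit)$, which by \eqref{eq:J} and \eqref{eq:sandwich} is at most $K\Jopt(\sinit)+1+2\eta bBK$.
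Lemma~\ref{lem:gaps} now gives
\begin{equation}\label{eq:cost}
  \sum_{t=1}^{\tau}\tC_t\le K\Jopt(\sinit)+1+26\,\eta bBK+\bigl(33\beta+176\,b|S|\bigr)|S||A|\Lambda_\tau .
\end{equation}

This inequality also bounds the number of steps.
Its left side is at least $\epsilon\tau$, and each of $1/\epsilon,K,b,\beta,|S|,|A|,L$ is at most a fixed power of $e^L$.
Hence, for a universal constant $\kappa$,
\[
  \tau\le e^{\kappa L}\bigl(1+\log(\tau+1)\bigr)\le2e^{\kappa L}\sqrt\tau .
\]
As this holds for every finite $\tau\le N$, we get $N\le4e^{2\kappa L}$. So all episodes end, and $\Lambda_N=O(L)$.

Now take $\tau=N$ in \eqref{eq:cost} and use $C_t\le\tC_t$.
By \eqref{eq:parameters}, we have $\eta bBK\le L\sqrt{bB|S||A|K}$ and $\beta|S||A|\le\sqrt{bB|S||A|K}+2b|S||A|L$. Therefore
\[
  R_K=O\Bigl(\sqrt{bB|S||A|K}\,L+b|S|^2|A|L^2\Bigr).
\]
The theorem follows because $b\le2(\Bs+1)$ and $bBK\le2(\Bs^2+\Bs)K+2(\Bs+1)$.
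\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:comparison}}

For $\lambda\in\{\eta,-\eta\}$ and $y\in[0,b]$, let
\[
  u(y)=1+\lambda(y-b),\qquad w(y)=\frac1\lambda\log\frac{u(y)}{u(0)} .
\]
Then $w(0)=0$ and $w'=1/u$. Since $\eta b\le1/2$,
\begin{equation}\label{eq:slopes}
  1\le w'\le1+2\eta b\le2\quad\text{if }\lambda=\eta,
  \qquad\quad
  \tfrac12\le1-\eta b\le w'\le1\quad\text{if }\lambda=-\eta .
\end{equation}
Let $W(x)=w(J(x))$, and call this function $W^+$ when $\lambda=\eta$ and $W^-$ when $\lambda=-\eta$.
Integrating \eqref{eq:slopes} gives \eqref{eq:sandwich}.

Consider a step $t$ in which $(s,a)$ is played, and let $Y=\tC_t+J(s'_t)$.
It lies in $[0,b]$ and has conditional mean $J(s)+\Delta(s,a)$.
For both signs, \eqref{eq:slopes} gives $\lambda w'\ge\lambda$, and so $\lambda\bigl(\tC_t+W(s'_t)\bigr)\le\lambda w(Y)$.
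Because $u$ is affine, conditionally on the history,
\[
  \E\Bigl[e^{\lambda(\tC_t+W(s'_t)-W(s))}\Bigr]
  \le\frac{\E[u(Y)]}{u(J(s))}
  =1+\lambda w'(J(s))\Delta(s,a)
  \le e^{\lambda w'(J(s))\Delta(s,a)} .
\]
Thus $\exp\bigl(\lambda Z_t(s,a;W)-\lambda w'(J(s))\,n_t(s,a)\Delta(s,a)\bigr)$ is a nonnegative supermartingale that starts at $1$.
Apply Ville's inequality for every pair and both signs.
Outside an event of probability $2|S||A|e^{-L}\le\delta/2$, we have for all $t$
\[
  \lambda Z_t(s,a;W)\le\lambda w'(J(s))\,n_t(s,a)\Delta(s,a)+L .
\]
Divide by $\lambda$, reversing the inequality when $\lambda<0$, and use \eqref{eq:slopes} and $L/\eta=\beta$. \qed

\subsection{Proof of Lemma~\ref{lem:optimism}}

We have $V_0=0\le W^+$. Suppose that $V_{t-1}\le W^+$, and let $f$ be $V_{t-1}$ with its value at $s_t$ raised to $W^+(s_t)$.
Then $f\le W^+$, with equality at $s_t$.
For an action $a$ with $\Delta(s_t,a)=0$ we therefore have
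\[
  Z_t(s_t,a;f)\le Z_t(s_t,a;W^+)\le\beta .
\]
So the raise succeeds, which gives $Z_t(s_t,a_t;V_t)\le\beta$. As the algorithm raises by the least amount, $V_t\le f\le W^+$. \qed

\subsection{Proof of Lemma~\ref{lem:laplace}}

Write $P_t=P(\cdot\mid s_t,a_t)$ and $q_t(x)=\bar P_t(x)G_t(x)/(\bar P_t\cdot G_t)$. Almost surely $P_t(s'_t)>0$ for all $t$, and
\[
  \prod_{t=1}^{\tau}\frac{G_t(s'_t)}{\bar P_t\cdot G_t}
  =\prod_{t=1}^{\tau}\frac{q_t(s'_t)}{P_t(s'_t)}\ \prod_{t=1}^{\tau}\frac{P_t(s'_t)}{\bar P_t(s'_t)} .
\]
The conditional mean of $q_t(s'_t)/P_t(s'_t)$ is at most $\sum_xq_t(x)=1$.
By Ville's inequality, the first product on the right stays below $e^L$ for all $\tau$ with probability at least $1-e^{-L}\ge1-\delta/2$.

The second product is bounded deterministically.
Suppose that in the first $\tau$ steps the pair $(s,a)$ is played $n$ times, and that $n_x$ of these lead to $x$.
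Over these visits the values $\bar P_t(s'_t)$ multiply to $|S|!\,\prod_xn_x!\,/\,(n+|S|)!$.
The pair therefore contributes the factor
\[
  \binom{n+|S|}{|S|}\cdot\Biggl[\frac{n!}{\prod_xn_x!}\prod_xP(x\mid s,a)^{n_x}\Biggr]
  \le\binom{n+|S|}{|S|}\le(\tau+1)^{|S|},
\]
since the bracket is a multinomial probability.
Multiply over the $|S||A|$ pairs and take logarithms. \qed

\subsection{Proof of Lemma~\ref{lem:gaps}}

The functions $G_t$ of \eqref{eq:G} are nondecreasing in $t$. By \eqref{eq:J}, \eqref{eq:sandwich} and Lemma~\ref{lem:optimism},
\begin{equation}\label{eq:range}
  G_t(g)=2B,\qquad B\le G_t\le2B+3\eta bB\le4B .
\end{equation}

Fix a step $t$ and let $n=n_t(s_t,a_t)$.
The costs cancel in the difference of two errors, so
\begin{align*}
  (n+|S|+1)\bigl(\bar P_t\cdot G_t-G_t(s_t)\bigr)
  &=Z_t(s_t,a_t;V_t)-Z_t(s_t,a_t;W^-)+\sum_{x\in\hS}\bigl(G_t(x)-G_t(s_t)\bigr)\\
  &\le2\beta-\tfrac12n\Delta_t+3B(|S|+1)\\
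  &\le\gamma-\tfrac12(n+|S|+1)\Delta_t,\qquad\text{where }\gamma=2\beta+7b|S| .
\end{align*}
The first inequality uses Lemmas~\ref{lem:comparison} and~\ref{lem:optimism} and \eqref{eq:range}. The second uses $B,\Delta_t\le b$ and $|S|+1\le2|S|$.
By $\log y\le y-1$ and \eqref{eq:range},
\[
  \log\frac{\bar P_t\cdot G_t}{G_t(s_t)}\le\frac{\gamma}{B(n+2)}-\frac{\Delta_t}{8B} .
\]
We sum this over $t\le\tau$. For each pair, the terms $1/(n+2)$ add up to at most $\log(\tau+1)$, so
\begin{equation}\label{eq:three}
  \frac1{8B}\sum_{t=1}^{\tau}\Delta_t
  \le\frac{\gamma}{B}|S||A|\Lambda_\tau
  +\sum_{t=1}^{\tau}\log\frac{G_t(s'_t)}{\bar P_t\cdot G_t}
  +\sum_{t=1}^{\tau}\log\frac{G_t(s_t)}{G_t(s'_t)} .
\end{equation}
The first sum on the right is at most $|S|^2|A|\Lambda_\tau$ by Lemma~\ref{lem:laplace}.

The second sum equals $\sum_{t\le\tau}\bigl(\phi_t(s_t)-\phi_t(s'_t)\bigr)$, where $\phi_t=\log(G_t/(2B))$.
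By \eqref{eq:range}, we have $\phi_t(g)=0$, $|\phi_t|\le1$ and $\phi_t\le\frac32\eta b$. We group the terms as follows.
\begin{itemize}
\item If step $t$ opens an episode, then $\phi_t(s_t)\le\frac32\eta b$. There are at most $K$ such steps.
\item Otherwise $s_t=s'_{t-1}$, and we pair $\phi_t(s_t)$ with $-\phi_{t-1}(s'_{t-1})$.
The result is an increment of the nondecreasing sequence $(\phi_i(s))_i$ for $s=s_t$. All these increments total at most $2|S|$.
\item An unpaired term $-\phi_t(s'_t)$ with $t<\tau$ has $s'_t=g$ and vanishes. The one with $t=\tau$ is at most $1$.
\end{itemize}
So the second sum is at most $\frac32\eta bK+3|S|$.
Multiplying \eqref{eq:three} by $8B$ gives
\[
  \sum_{t=1}^{\tau}\Delta_t\le12\,\eta bBK+8\gamma|S||A|\Lambda_\tau+32B|S|^2|A|\Lambda_\tau ,
\]
and the lemma follows from $8\gamma+32B|S|\le16\beta+88\,b|S|$. \qed

\section{Extending the algorithm to unknown \texorpdfstring{$\Bs$}{B*}}\label{app:unknown}

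Doubling a guess of $\Bs$ when the value estimate exceeds it is a device of \citet{tarbouriech2021} and \citet{chen2021}.
Let $m=1+\lceil\log_2(4K\Ts)\rceil$.
In phase $j=0,1,\dots$ the agent runs a fresh copy of Algorithm~\ref{alg:main} from her current state.
The copy uses confidence parameter $\delta/m$ and the guess $B=2^j/K$, with $\epsilon,b,\beta$ given by \eqref{eq:parameters}.
The phase ends, before an action is played, as soon as a raise fails or makes $V(s_t)>B$.

\begin{theorem}
With probability at least $1-\delta$, this procedure completes all $K$ episodes and
\[
  R_K=O\Bigl(\sqrt{(\Bs^2+\Bs)|S||A|K}\,L+(\Bs+L)|S|^2|A|L^2\Bigr).
\]
\end{theorem}

\begin{proof}
Let $j^\star$ be the first index whose guess is at least $2(\Bs+1/K)$.
Then $j^\star<m=O(L)$, and this guess is at most $4(\Bs+1/K)$.
Replacing $\delta$ by $\delta/m$ changes $L$ by at most a constant factor.

Fix a phase $j\le j^\star$ and condition on the history at its start.
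Define $J$ as in Section~\ref{sec:analysis}, but truncate every iterate at the guess $B$.
Then $0\le J\le\min\{B,\Jopt+1/K\}$, the gaps lie in $[0,b]$, and every state with $J(s)<B$ has an action with zero gap.
Zero-gap actions were used only in Lemma~\ref{lem:optimism}, and its conclusion still holds for every step played in the phase.
Indeed, if $J(s_t)<B$ the induction step is unchanged.
If $J(s_t)=B$, the stopping rule ensures that the raise succeeded and that $V_t(s_t)\le B\le W^+(s_t)$.

The phase meets at most $K$ episodes, and the proof of Lemma~\ref{lem:gaps} does not depend on their starting states.
Hence, with probability at least $1-\delta/m$, inequality \eqref{eq:cost} holds throughout the phase with $K\Jopt(\sinit)$ replaced by $K_j\Jopt(\sinit)+2B$.
Here $K_j$ counts the episodes whose first action is played in phase $j$, and $2B\ge\max_sW^+(s)$ pays for an episode inherited from an earlier phase.
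As in the proof of Theorem~\ref{thm:main}, the phase is then finite and costs at most
\[
  K_j\Jopt(\sinit)+O\Bigl(\sqrt{bB|S||A|K}\,L+b|S|^2|A|L^2\Bigr).
\]

In phase $j^\star$ we have $J\le B/2$. So no raise fails and $V_t\le W^+\le2J\le B$, and no later phase is started.
Take a union bound and sum over $j\le j^\star$.
The $K_j$ add up to $K$, the values $\sqrt{bB}$ grow geometrically, and the values $b$ add up to $O(\Bs+L)$. This proves the bound.
\end{proof}

\end{document}
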